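# Parameter-Efficient Fine-Tuning with Small Controls: An Exact Criterion for Controllability

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2024) model an adapter as a control acting on a frozen network. They prove local controllability when the adapter's outputs span the whole data space at every depth. This paper replaces that hypothesis with a weaker condition and proves matching converses. The condition uses the values of the controller, their first Lie brackets, and the Jacobians of those controller fields that vanish on the data. It gives exact local interpolation at every control scale, in continuous time and at all sufficiently large finite depths. We then settle the controllability of the cross-patch attention controller, which was previously checked only numerically. Even at rank one, it is locally controllable up to permutation symmetry, for every equivariant backbone, on every dataset whose constant samples are affinely independent. This restriction is necessary. No test based on Lie brackets of bounded length could prove the result.

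## 1. Introduction

Parameter-efficient fine-tuning (PEFT) adapts a pre-trained network by training small modules attached to its frozen blocks (Hu et al., 2021; Chen et al., 2022). Zhang et al. (2024) regard these modules as controls, and ask when they can move the features of $N$ samples in $\mathbb R^D$ independently of one another. Their main theorem gives a sufficient condition: at every depth, the outputs of the controller on the samples should span $\mathbb R^{ND}$.

Two questions remain. The first is what the right condition is. The second is whether their cross-patch attention (CPA) controller is controllable in general. They leave this unproved and test the spanning condition on a random example. In fact, that condition already fails on three sequences of two tokens (Section 6.1).

Replacing the span by the full Lie algebra does not answer either question. The frozen network cannot be switched off, and its curvature can overwhelm the higher-order motions of a small controller. We must determine which motions survive. Our main tool is a combination of controls that vanishes on the data. It displaces no sample, so it is unaffected by this curvature, but it changes how other perturbations propagate.

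This paper makes two contributions. (1) We prove a controllability criterion that contains the theorem of Zhang et al. (Theorem 4.2). We show that it characterizes backbone-independent controllability on an open dense set of datasets, and on every open class of datasets if the backbone may couple samples (Theorem 4.4 and Corollary 4.5). (2) We determine all datasets on which CPA is locally controllable for every equivariant backbone, with no genericity assumption (Theorem 5.1).

## 2. Related Works

**Control for Machine Learning** Interpolation by deep networks has been studied through Lie rank conditions by Cuchiero et al. (2020), Cheng et al. (2023) and Agrachev & Letrouit (2026). Cheng et al. (2025) treat transformers with trainable nonlinear feed-forward layers. The closest work on attention alone is Marcotte & Bruna (2026). They prove that rank-one heads with independent score and value matrices span the data space when all tokens are pairwise non-collinear. For $d\ge3$ they also obtain interpolation with shared tokens, by first moving those tokens apart. Their systems have no frozen drift. Our result allows such a drift, arbitrarily small controls, tied queries, keys and values, and repeated or collinear tokens. Full Lie rank does not imply this kind of controllability (Section 6.2).

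**Local Controllability with Drift** For smooth control-affine systems, the sufficiency of values and first brackets is essentially the classical Goh condition (Goh, 1966; Agrachev & Sachkov, 2004, Chapter 20). Agrachev & Lee (2010) use longer brackets, with controls that are small in $L^p$ for finite $p$. Our criterion goes beyond the Goh condition while keeping the controls uniformly small.

Several ingredients come from earlier work. Changing the reference control to improve the linearization is the idea of the return method (Coron, 2007). Giraldi et al. (2024) study how a field that vanishes at an equilibrium affects controllability. Generating brackets by oscillation (Kurzweil & Jarník, 1987) and convex combinations by switching (Gamkrelidze, 1978) is standard. Our converse constructs a quadratic obstruction of the kind studied by Sussmann (1983), Beauchard & Marbach (2018) and Gherdaoui (2024). To our knowledge, the criterion along moving trajectories, its exactness, and the classification for CPA are new.

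## 3. A Control Formulation of PEFT

### 3.1. Preliminary and Notations

A *dataset* is a tuple $X=(x_1,\dots,x_N)$ of distinct points of $\mathbb R^D$. We put $n=ND$. The Jacobian of a vector field $V$ is $\nabla V$, and
$$[V,V']=(\nabla V')V-(\nabla V)V'.$$

A *backbone* is a field $h(x,s)$ that is $C^2$ on $\mathbb R^D\times[s_j,s_{j+1}]$ for each interval of a finite partition of $[0,S]$. We assume that its trajectories $x_i(s)$ from the samples exist on $[0,S]$.

A *controller* is a continuous map $g(x,u)$, locally Lipschitz in $x$ uniformly in $u$. The parameter $u$ ranges over a compact subset $\mathcal U\ni0$ of a Euclidean space. We assume that $g(\cdot,0)=0$ and that every $u$ has an opposite $u^-\in\mathcal U$ with $g(\cdot,u^-)=-g(\cdot,u)$. This is the symmetry assumption of Zhang et al. as their proof uses it, with one opposite parameter for all samples. We call $g$ *of class $C^k$* if its $x$-derivatives up to order $k$ are continuous in $(x,u)$.

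### 3.2. Dynamics of the Controlled System

Let $H$ and $G$ be the fields on $\mathbb R^n$ obtained by applying $h$ and $g$ to each sample. The fine-tuned model is
$$\dot Z=H(Z,s)+\varepsilon G(Z,u(s)),\qquad Z(0)=X. \tag{1}$$
Its *reachable set* $\mathcal A_\varepsilon$ consists of the endpoints $Z(S)$ for measurable $u:[0,S]\to\mathcal U$. The corresponding residual network with $T$ layers is
$$Z_{t+1}=Z_t+\tfrac ST\big(H(Z_t,tS/T)+\varepsilon G(Z_t,u_t)\big),\qquad Z_0=X. \tag{2}$$
We write $X(s)$ for the frozen trajectory, and define $\mu(s)$ by
$$\dot\mu=\nabla H(X(s),s)\mu,\qquad \mu(0)=\mathrm{Id}.$$

A *drift* is any piecewise $C^2$ field $H$ on $\mathbb R^n$ for which $X(s)$ exists on $[0,S]$. Unlike a backbone, it may couple the samples.

### 3.3. Directions Available to a Controller

Let $\mathcal G$ be the linear span of the fields $G(\cdot,u)$, and let $\mathcal G_Z=\{W\in\mathcal G:W(Z)=0\}$. Define
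$$E(Z)=\{V(Z):V\in\mathcal G\},\qquad K(Z)=E(Z)+\operatorname{span}\{[V,V'](Z):V,V'\in\mathcal G\}.$$
Our criterion uses the larger space
$$R(Z)=\operatorname{span}\{\nabla W_1(Z)\cdots\nabla W_l(Z)\,v:\ l\ge0,\ W_j\in\mathcal G_Z,\ v\in K(Z)\}.$$
This is the smallest subspace that contains $K(Z)$ and is invariant under $\nabla W(Z)$ for every $W\in\mathcal G_Z$. It depends only on the values and first derivatives of the controller at the samples. If $g$ is not $C^1$, we set $R=K=E$.

## 4. Controllability Analysis

### 4.1. A Weaker Sufficient Condition

**Definition 4.1.** System (1) is *locally controllable at scale $\varepsilon$* if $X(S)$ is an interior point of $\mathcal A_\varepsilon$.

Zhang et al. ask for this at some scale. We will obtain it at every scale.

Call a time $s\in(0,S)$ *steady* if $\dim E(X(\cdot))$ is constant near $s$. This dimension is bounded and lower semicontinuous, so the steady times are open and dense.

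**Theorem 4.2.** *Let $H$ be any drift and let $I\subset(0,S)$ be open. Suppose that*
$$\sum_{s\in I\ \mathrm{steady}}\mu(s)^{-1}R(X(s))=\mathbb R^n. \tag{3}$$
*Then for every $\varepsilon>0$, all points of some ball around $X(S)$ are reached by piecewise constant controls that vanish outside $I$. If $\mathcal U$ is convex, all points of the same ball are exact outputs of (2) for every sufficiently large $T$.*

*Proof Idea.* We first apply a combination of controls that vanishes along $X(s)$. It leaves the trajectory unchanged, and can be chosen so that the transported spaces $K(X(s))$ span $\mathbb R^n$. Oscillations of frequency $\nu$ then produce displacements of order $1/\nu$ in all these directions. The curvature of the drift contributes only $O(\nu^{-2})$. Brouwer's theorem makes the interpolation exact. □

**Remark 4.3.** Complete proofs are in Appendix A. The hypothesis of Zhang et al. is that $E(X(s))=\mathbb R^n$ for all $s$. Condition (3), with $I=(0,S)$, holds as soon as $K(X(s))=\mathbb R^n$ at one time, or $R(X(s))=\mathbb R^n$ at one steady time. Different depths may also supply different directions.

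### 4.2. Necessity of the Condition

Call $X$ *regular* if, for every nonempty sub-dataset $X_J$, the corresponding function $\dim E$ is constant near $X_J$. By lower semicontinuity, regular datasets are open and dense.

Say that $\tilde h$ *agrees with $h$ to first order* if the two have the same values and $x$-Jacobians at all points $(x_i(s),s)$.

**Theorem 4.4.** *Let $g$ be of class $C^2$.*

*(a) Let $h$ be a backbone for which $X(s)$ is regular for all $s\in[0,S]$. Then (3) holds with $I=(0,S)$ if and only if every backbone that agrees with $h$ to first order gives local controllability at every scale. If (3) fails, one such backbone prevents it at all sufficiently small scales.*

*(b) If $X$ is any dataset with $R(X)\ne\mathbb R^n$, then some smooth drift prevents local controllability at all sufficiently small scales.*

Thus, along regular trajectories, no test that uses only first-order information about the backbone can improve on (3). The next statement removes the backbone from the test.

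**Corollary 4.5.** *Let $g$ be of class $C^2$.*

*(a) On a regular dataset $X$, system (1) is locally controllable at every scale for every backbone if and only if $K(X)=\mathbb R^n$.*

*(b) Let $\Omega$ be an open set of datasets. System (1) is locally controllable at every scale, for every $X\in\Omega$ and every drift, if and only if $R(X)=\mathbb R^n$ for all $X\in\Omega$.*

### 4.3. Insights on the Size of a Controller

Consider $g(x,u)=\sum_{a=1}^q u_av_a(x)$, with smooth fields $v_a$ and $\mathcal U=[-1,1]^q$. The spanning hypothesis requires $ND\le q$. The true threshold is quadratic in $q$.

**Proposition 4.6.** *If such a controller is locally controllable at every scale for every backbone on a regular dataset, then $ND\le q(q+1)/2$. Conversely, every dataset satisfying this inequality admits such a controller.*

In particular, a fixed finite dictionary cannot serve as a small controller for all backbones and all $N$, even if it interpolates arbitrarily large datasets without a drift.

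## 5. The Cross-Patch Attention Controller

### 5.1. A Complete Classification of Datasets

Now each sample is a sequence $x=(x^1,\dots,x^m)$ of tokens in $\mathbb R^d$, so $D=md$. The controller of Zhang et al. (2024, Section 6.2) is
$$g(x,u)=y+\operatorname{CPA}(y),\qquad y^j=Ax^j+b,\qquad \operatorname{CPA}(y)^j=\frac{\sum_l e^{\langle y^j,y^l\rangle}y^l}{\sum_l e^{\langle y^j,y^l\rangle}}. \tag{4}$$
We impose a rank constraint $A=A_1A_2^\top$ with $A_1,A_2\in\mathbb R^{d\times r}$. The parameter $u=(A_1,A_2,b)$ ranges over a closed ball of any positive radius centered at zero. Its opposite is $(-A_1,A_2,-b)$.

A backbone is *equivariant* if it commutes with every permutation $\Pi$ of the tokens, as the blocks of a Vision Transformer do. For such a backbone, all solutions of (1) and (2) stay in the linear space
$$\operatorname{Sym}(X)=\{Z:\ z_k=\Pi z_i\text{ whenever }x_k=\Pi x_i\},$$
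where $k=i$ is allowed. This space is $\mathbb R^n$ exactly when no sample repeats a token and no sample is a rearrangement of another.

Call a sample *constant* if all its tokens coincide.

**Theorem 5.1.** *Let $N,m,d,r\ge1$ and let $X$ be any dataset. For the controller (4), the following are equivalent.*

*(i) The constant samples of $X$, if there are any, are affinely independent.*

*(ii) For every equivariant backbone and every $\varepsilon>0$, the set $\mathcal A_\varepsilon$ is a neighborhood of $X(S)$ in $\operatorname{Sym}(X)$.*

*In that case, (2) also reaches a fixed neighborhood of $X(S)$ in $\operatorname{Sym}(X)$ for all sufficiently large $T$. If moreover $\operatorname{Sym}(X)=\mathbb R^n$, these conclusions hold for every drift.*

*Proof Idea.* At rank one, attention is the derivative of a log-partition function. This yields fields that vanish on the data and whose Jacobians separate any two samples with projections that are not translates of each other. A single bracket then separates the translates. Hence $R$ is the whole space, and Theorem 4.2 applies. □

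### 5.2. Brackets of Bounded Length Do Not Suffice

If $m\ge2$ and all $Nm$ tokens are distinct, formula (10) in the proof gives $E(X)=\mathbb R^n$ by polynomial interpolation. This explains the numerical observation of Zhang et al., and is a tied-weight counterpart of the spanning lemma of Marcotte & Bruna (2026). Shared tokens can behave very differently.

**Proposition 5.2.** *For all $k,d\ge1$ there is a dataset with $m\ge2$ and $\operatorname{Sym}(X)=\mathbb R^n$ at which the fields (4), of any rank, and their Lie brackets of length at most $k$ fail to span $\mathbb R^n$.*

For $h=0$ and $k\ge2$, these datasets defeat the spanning condition, the linear test and the Goh test. Theorem 5.1 covers all of them.

## 6. Examples

### 6.1. A Toy Example with Shared Tokens

Take $d=1$ and the samples $x_1=(0,1)$, $x_2=(1,2)$, $x_3=(2,3)$. For a fixed query, translating all keys leaves the attention weights unchanged. Hence, for every $u$,
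$$g(x_2,u)^1-g(x_1,u)^2=A=g(x_3,u)^1-g(x_2,u)^2.$$
Thus $E(X)\neq\mathbb R^6$. By Theorem 5.1, the system is nevertheless locally controllable at every scale for every backbone.

### 6.2. Which Long Brackets Help

Take $N=1$, $X=0$ and $g=u_1V+u_2W$, with $V=e_1$ and $|u_1|,|u_2|\le1$.

If $W(z)=\sum_{j<D}z_je_{j+1}$ with $D\ge3$, then $K(0)=\operatorname{span}(e_1,e_2)$ and $R(0)=\mathbb R^D$. Theorem 4.2 applies to every backbone that fixes the origin.

If $D=2$ and $W(z)=z_1^2e_2$, brackets of length at most three span the plane, but $R(0)=\mathbb Re_1$. With $h=z_1^2e_2$ we have $\dot z_2\ge0$ whenever $\varepsilon\le1$, so local controllability fails. This system belongs to a family considered by Agrachev & Lee (2010).

## 7. Conclusion

The space $R$ identifies the directions that a small controller can use regardless of the frozen model. For CPA, it leads to a classification of all finite datasets.

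Three limitations remain. We give no quantitative bound on the reachable radius or on the required depth. At non-regular datasets, our converse may need a drift that couples samples. Finally, the analysis of CPA uses its bias parameter.

## A. Proofs of Theorems and Propositions

### A.1. Proof of Theorem 4.2

The proof does not use the fact that $G$ acts on each sample separately. All trajectories constructed below stay close to $X([0,S])$. After a cutoff, we may therefore assume that all fields are supported in one compact set.

A *relaxed control of size at most $\eta$* is a finite sum
$$C_s=\sum_a\alpha_a(s)G(\cdot,u_a),\qquad \sum_a|\alpha_a(s)|\le\eta,$$
with piecewise continuous coefficients. It is *silent* if $C_s(X(s))=0$ for all $s$.

For a silent control, let $\Gamma(t,s)$ be the propagator from time $s$ to time $t$ of the linear equation with matrix $\mu(s)^{-1}\nabla C_s(X(s))\mu(s)$. Then $X(\cdot)$ is also a trajectory of $H+C$, and the linearization along it has propagator $\mu(t)\Gamma(t,s)\mu(s)^{-1}$. Put $\tilde K(s)=\mu(s)^{-1}K(X(s))$.

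**Lemma A.1.** *There is a silent control of size at most $\varepsilon/2$, compactly supported in $I$, with $\sum_{s\in I}\Gamma(S,s)\tilde K(s)=\mathbb R^n$.*

*Proof.* If $g$ is not $C^1$, take $C=0$. Otherwise fix a steady time $s_*\in I$ and $\tau>0$ with $[s_*-\tau,s_*]\subset I$. Among all silent controls of size at most $\varepsilon/2$ and all $t\in(s_*-\tau,s_*)$, choose a pair that maximizes the dimension of
$$M=\sum_{s_*-\tau<s\le t}\Gamma(t,s)\tilde K(s).$$
This space depends only on the control on $(s_*-\tau,t)$. We claim that
$$M\supset\mu(s_*)^{-1}R(X(s_*)). \tag{5}$$

Continue the control after $t$ by any silent control of size at most $\varepsilon/2$, and let $t<s<s_*$. The corresponding space at time $s$, transported back by $\Gamma(t,s)$, contains $M+\Gamma(t,s)\tilde K(s)$. Maximality gives
$$\Gamma(t,s)\tilde K(s)\subset M. \tag{6}$$

Let $W_1,\dots,W_l\in\mathcal G_{X(s_*)}$. Choose fields $V_a\in\mathcal G$ whose values form a basis of $E(X(s_*))$. By steadiness, their values form a basis of $E(X(s))$ for all $s$ near $s_*$. Hence there are continuous functions $c_{ja}$, vanishing at $s_*$, such that
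$$W_{j,s}=W_j-\sum_ac_{ja}(s)V_a$$
vanishes at $X(s)$. Put $L_j(s)=\mu(s)^{-1}\nabla W_{j,s}(X(s))\mu(s)$.

Take times $t<t_1<\dots<t_l<s<s_*$, with $t_1$ close to $s_*$. Continue the control by $\gamma W_{j,\cdot}$ on $[t_j,t_j+\delta_j]$ and by zero elsewhere. Here $\gamma>0$ is fixed small enough to respect the size bound, and the $\delta_j\ge0$ are small. Then
$$\Gamma(t,s)=\Gamma_1\cdots\Gamma_l,\qquad \Gamma_j=\mathrm{Id}-\gamma\delta_jL_j(t_j)+o(\delta_j).$$
Inclusion (6) also holds when any subset of the $\delta_j$ is replaced by zero. Taking the alternating sum gives
$$(\Gamma_1-\mathrm{Id})\cdots(\Gamma_l-\mathrm{Id})\tilde K(s)\subset M.$$
Divide by $\delta_1\cdots\delta_l$ and let the $\delta_j$ tend to zero. This yields $L_1(t_1)\cdots L_l(t_l)\tilde K(s)\subset M$. Now let $t_1,\dots,t_l,s$ tend to $s_*$. Since $K$ is spanned by the values of a fixed family of continuous fields, (5) follows.

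By (3), there are finitely many steady times $s_j\in I$ whose spaces $\mu(s_j)^{-1}R(X(s_j))$ span $\mathbb R^n$. Apply the construction in disjoint windows of length $\tau$, obtaining times $\bar t_j$. Use the maximizing controls on $(s_j-\tau,\bar t_j)$ and zero elsewhere. The sum in the lemma then contains
$$\sum_j\Gamma(S,\bar t_j)\mu(s_j)^{-1}R(X(s_j)).$$
The size bound gives $\Gamma(S,\bar t_j)=\mathrm{Id}+O(\tau)$, so this sum is $\mathbb R^n$ for small $\tau$. □

**Lemma A.2.** *There are an invertible matrix $B$ and relaxed controls $C^{\nu,\theta}$, indexed by large $\nu$ and by $\theta\in\mathbb R^n$ with $|\theta|\le1$, with the following properties. They have size at most $\varepsilon$, are supported in a fixed compact subset of $I$, and have coefficients affine in $\theta$. The solutions of $\dot Z=H+C^{\nu,\theta}$ from $X$ satisfy*
$$\sup_s|Z(s)-X(s)|=O(1/\nu),\qquad \nu\big(Z(S)-X(S)\big)\to B\theta,$$
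*uniformly in $\theta$ as $\nu\to\infty$.*

*Proof.* Take $C$ from Lemma A.1. Put $F=H+C$ and $P(s)=\mu(S)\Gamma(S,s)\mu(s)^{-1}$. There is a basis of $\mathbb R^n$ of the form $P(s_l)Y_l(X(s_l))$, $l=1,\dots,n$, with $s_l\in I$. Here $Y_l=V_l$ for $l$ in a set $\mathcal L_1$, and $Y_l=[V_l,V_l']$ for $l$ in its complement $\mathcal L_2$. Each $V_l$ and $V_l'$ is of the form $G(\cdot,u)$. If $g$ is not $C^1$, then $\mathcal L_2$ is empty.

For bump functions $\chi_l\in C_c^\infty(I)$ concentrated near $s_l$, the vectors
$$\int_0^S\chi_l(s)^2P(s)Y_l(X(s))\,ds$$
still form a basis. Rescale the $\chi_l$ so that $\sum_l(l+2)\|\chi_l\|_\infty\le\varepsilon/4$, and let $B$ have these vectors as columns. Define
$$\xi_l=\chi_l\cos(l\nu s),\qquad \xi_l'=\frac{2\theta_l}{l}\chi_l\sin(l\nu s),$$
$$C^{\nu,\theta}=C+\frac1\nu\sum_{l\in\mathcal L_1}\theta_l\chi_l^2V_l+\frac1\nu\sum_{l\in\mathcal L_2}\big(\dot\xi_lV_l+\dot\xi_l'V_l'\big).$$
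Its size is at most $3\varepsilon/4+O(1/\nu)$.

Write the last sum as $\sum_a\dot\xi_aV_a$, and set $w=\nu(Z-X(s))-\sum_a\xi_aV_a(Z)$. Then $w(0)=0$, $w(S)=\nu(Z(S)-X(S))$, and
$$\dot w=\nu\big(F(Z,s)-F(X(s),s)\big)+\sum_{l\in\mathcal L_1}\theta_l\chi_l^2V_l(Z)-\sum_a\xi_a\nabla V_a(Z)\dot Z.$$
Since $\dot Z$ is bounded and $F$ is Lipschitz in $Z$, we have $|\dot w|\le c(1+|w|)$. Thus $w$ is bounded and $Z-X(s)=O(1/\nu)$. Expanding at $X(s)$ gives, uniformly in $s$ and $\theta$,
$$\dot w=(\nabla F)w+\sum_{l\in\mathcal L_1}\theta_l\chi_l^2V_l+\sum_a\xi_a[V_a,F]-\sum_{a,b}\frac{\xi_a\dot\xi_b}{\nu}(\nabla V_a)V_b+o(1),$$
with all fields evaluated at $X(s)$.

Apply variation of constants. By the Riemann–Lebesgue lemma, every term of nonzero frequency contributes $o(1)$. This is uniform in $\theta$, because the coefficients are polynomial in $\theta$. The $\xi_a$ have no zero-frequency part. Up to $O(1/\nu)$, the only zero-frequency parts of the products are $\theta_l\chi_l^2$ in $\xi_l\dot\xi_l'/\nu$ and $-\theta_l\chi_l^2$ in $\xi_l'\dot\xi_l/\nu$. Together they contribute $\theta_l\chi_l^2[V_l,V_l']$. Hence $w(S)\to B\theta$. □

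*Proof of Theorem 4.2.* Fix $\nu$ so large that the map
$$\Theta(\theta)=\nu B^{-1}\big(Z(S)-X(S)\big)$$
satisfies $|\Theta(\theta)-\theta|\le1/4$ on the unit ball. Write $C^{\nu,\theta}=\sum_a\alpha_aG(\cdot,u_a)$, where the $u_a$ do not depend on $\theta$.

Divide $[0,S]$ into cells of length $\delta$. In a cell $\Delta$, use $u_a$ for time $\varepsilon^{-1}\int_\Delta\max(\alpha_a,0)$ and $u_a^-$ for time $\varepsilon^{-1}\int_\Delta\max(-\alpha_a,0)$, in a fixed order. Use $0$ for the remaining time. The size bound makes this possible. The resulting control $u_\theta$ is continuous in $\theta$ as an element of $L^1$, and vanishes outside $I$ for small $\delta$.

We have $\varepsilon G(\cdot,u_\theta)=\sum_a\hat\alpha_aG(\cdot,u_a)$, where $\hat\alpha_a-\alpha_a$ is bounded and has zero integral on each cell. Along the relaxed trajectory, $s\mapsto G(Z(s),u_a)$ is uniformly Lipschitz. Therefore
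$$\sup_t\Big|\int_0^t\sum_a(\hat\alpha_a-\alpha_a)G(Z(s),u_a)\,ds\Big|=O(\delta).$$
By Grönwall's inequality, the trajectory of $u_\theta$ is within $O(\delta)$ of the relaxed one, uniformly in $\theta$.

Fix $\delta$ so small that the corresponding continuous map $\hat\Theta$ satisfies $|\hat\Theta(\theta)-\theta|\le1/3$. For $|\eta|\le1/2$, the map $\theta\mapsto\theta-\hat\Theta(\theta)+\eta$ sends the closed unit ball into itself. Brouwer's theorem gives a solution of $\hat\Theta(\theta)=\eta$. So every point $X(S)+B\eta/\nu$ with $|\eta|\le1/2$ is reached.

Finally, let $\mathcal U$ be convex. In (2), take $u_t$ to be the average of $u_\theta$ over $[tS/T,(t+1)S/T]$. It lies in $\mathcal U$ and is continuous in $\theta$. The number of these intervals containing a switch of $u_\theta$ or a break of $H$ is bounded independently of $\theta$ and $T$. The local Euler error is $O(T^{-1})$ on those intervals and $O(T^{-2})$ on the others. The endpoint error is thus $O(T^{-1})$, uniformly in $\theta$. For large $T$, the discrete analogue of $\hat\Theta$ is within $1/2$ of the identity, and the same fixed-point argument applies. □

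### A.2. Proof of Theorem 4.4 and Corollary 4.5

**Lemma A.3.** *Let $G$ be of class $C^2$, and let $\dim E(X(s))$ be constant on $[0,S]$. Let $\mathcal R$ be a subspace such that, for every $s$, the space $\mu(s)\mathcal R$ contains $K(X(s))$ and is invariant under $\nabla W(X(s))$ for all $W\in\mathcal G_{X(s)}$. Let $p\ne0$ be orthogonal to $\mathcal R$. Let $Q(\zeta,s)=O(|\zeta|^2)$ be piecewise $C^2$, with*
$$\langle p,\mu(s)^{-1}Q(\zeta,s)\rangle=|\zeta|^2\quad\text{for all small }\zeta\text{ and all }s.$$
*Then, for large $\kappa$, the drift $H(Z,s)+\kappa Q(Z-X(s),s)$ prevents local controllability at all sufficiently small scales.*

*Proof.* Let $\pi$ be the orthogonal projection onto $\mathcal R^\perp$, and put $\pi_s=\pi\mu(s)^{-1}$. We first construct symmetric bilinear maps $\beta_s:\mathbb R^n\times\mathbb R^n\to\mathcal R^\perp$, Lipschitz in $s$, such that
$$\beta_s(V(X(s)),\zeta)=\pi_s\nabla V(X(s))\zeta\qquad(V\in\mathcal G,\ \zeta\in\ker\pi_s). \tag{7}$$

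Near a given time, choose $V_1,\dots,V_k\in\mathcal G$ whose values $f_a(s)=V_a(X(s))$ form a basis of $E(X(s))$. Complete them to a basis of $\mathbb R^n$ with constant vectors. Set
$$\beta_s(f_a,f_b)=\beta_s(f_b,f_a)=\pi_s\nabla V_a(X(s))f_b\qquad(a\le k),$$
and set $\beta_s(f_a,f_b)=0$ if $a,b>k$. This is consistent because $\pi_s[V_a,V_b](X(s))=0$.

Identity (7) holds for each $V_a$ by construction. For $V\in\mathcal G_{X(s)}$, both sides vanish by invariance. These two kinds of fields span $\mathcal G$, so (7) holds locally in time. It is preserved by convex combinations of the maps $\beta_s$, so a partition of unity gives it on $[0,S]$.

By (7), the following linear map of $\zeta$ factors through $\pi_s$:
$$\pi_s\nabla G(X(s),u)\zeta-\beta_s(G(X(s),u),\zeta)=M(s,u)\pi_s\zeta. \tag{8}$$
The operators $M(s,u)$ on $\mathcal R^\perp$ are uniformly bounded.

Let $Z$ be a controlled trajectory for the modified drift. Put $\zeta=Z-X(s)$ and
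$$\Phi(\zeta,s)=\pi_s\zeta-\tfrac12\beta_s(\zeta,\zeta).$$
Assume for now that $\varepsilon\le1\le\kappa$, that $\zeta$ is small, and that $\kappa|\zeta|\le1$. With constants independent of $\kappa$, $\varepsilon$ and the control,
$$\dot\zeta=(\nabla H)\zeta+\kappa Q+\varepsilon G+\varepsilon(\nabla G)\zeta+O(|\zeta|^2)=\varepsilon G+O(|\zeta|),$$
where $G$, $\nabla G$ and $\nabla H$ are evaluated at $X(s)$. Using $\dot\pi_s=-\pi_s\nabla H$, $\pi_sG=0$ and (8), we obtain
$$\tfrac d{ds}\Phi=\varepsilon M(s,u(s))\Phi+\kappa\pi_sQ+O(|\zeta|^2).$$
The propagator of $\varepsilon M$ is $\mathrm{Id}+O(\varepsilon)$, and $\Phi$ starts at zero. Hence, for some constant $c\ge1$,
$$\langle p,\Phi(\zeta(S),S)\rangle\ge(\kappa-c\varepsilon\kappa-c)\int_0^S|\zeta|^2\,ds. \tag{9}$$

Fix $\kappa\ge4c$. Grönwall's inequality gives $|\zeta|\le c_\kappa\varepsilon$ for small $\varepsilon$. The provisional assumptions then hold, and the right side of (9) is nonnegative. On the other hand,
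$$\langle p,\Phi(-t\mu(S)p,S)\rangle=-t|p|^2+O(t^2)<0$$
for small $t>0$. Thus the points $X(S)-t\mu(S)p$ are not reachable. □

*Proof of Theorem 4.4.* (a) Condition (3) depends on the backbone only through $X(s)$ and $\mu(s)$. Sufficiency therefore follows from Theorem 4.2.

Suppose that (3) fails. All times in $(0,S)$ are steady, so some $p=(p_1,\dots,p_N)\ne0$ annihilates every $\mu(s)^{-1}K(X(s))$. This includes $s=0$ and $s=S$, by continuity.

Restrict the system to the samples in $J=\{i:p_i\ne0\}$. The matrix $\mu$ is block diagonal, with blocks $\mu_i$, and brackets are computed sample by sample. Hence $p_J$ annihilates
$$\mathcal R=\sum_{s\in[0,S]}\mu_J(s)^{-1}K(X_J(s)).$$

By regularity, $\dim E(X_J(s))$ is constant in $s$. Moreover, near $X_J(s)$ each $W\in\mathcal G$ can be written as $\sum_ac_aV_a$, with $C^1$ coefficients $c_a$ and a local frame $V_a\in\mathcal G$ of $E$. If $W$ vanishes at $X_J(s)$, so do the $c_a$. Then $\nabla W(X_J(s))$ has range in $E(X_J(s))$. This verifies the invariance hypothesis of Lemma A.3.

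The trajectories $x_i(s)$ stay a positive distance apart. Let $\chi$ be a cutoff equal to one near zero, with sufficiently small support, and put
$$\tilde h(x,s)=h(x,s)+\kappa\sum_{i\in J}\chi(x-x_i(s))\,|x-x_i(s)|^2\,\frac{\mu_i(s)p_i}{|p_i|^2}.$$
Since $x_i$ and $\mu_i$ are piecewise $C^2$, this is a backbone. It agrees with $h$ to first order. By Lemma A.3, for large $\kappa$ local controllability fails over $X_J$ at all small scales. It therefore fails over $X$.

(b) Apply Lemma A.3 with $H=0$, $\mathcal R=R(X)$, a unit vector $p\perp R(X)$, and $Q=|\zeta|^2p$. □

*Proof of Corollary 4.5.* Under either rank condition, $R(X(s))=\mathbb R^n$ for all small $s$. Some of these times are steady, so Theorem 4.2 applies. For the converse in (a), the preceding proof shows that $R(X)=K(X)$ at a regular dataset; now use Theorem 4.4(a) with $h=0$. The converse in (b) is Theorem 4.4(b). □

### A.3. Proof of Proposition 4.6

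The space $K(X)$ is spanned by $q$ values and $q(q-1)/2$ brackets. Corollary 4.5(a) gives the bound.

Conversely, assign to each coordinate $(i,c)$ of $\mathbb R^{ND}$ a different pair $(a,b)$ with $1\le a\le b\le q$. Near $x_i$, let the $c$-th component of $v_a$ be $1$. If $b>a$, let the $c$-th component of $v_b$ be $(x-x_i)_c$. Let the $c$-th components of the other fields vanish, and extend by cutoffs.

Write $V_a$ for the corresponding fields on $\mathbb R^n$. For an assigned pair with $a<b$, the vector $[V_a,V_b](X)$ is the unit vector of its coordinate. Modulo these vectors, $V_a(X)$ is the unit vector of the coordinate assigned to $(a,a)$, if there is one. Hence $K(X)=\mathbb R^n$. This persists for small $s$, and Theorem 4.2 applies. □

### A.4. Proof of Theorem 5.1

We begin with a fact about log-partition functions.

**Lemma A.4.** *Let $y_1,\dots,y_k$ be distinct reals, with $k\ge2$, and let $w_j>0$. Put $\Lambda(\sigma)=\log\sum_jw_je^{\sigma y_j}$. The vectors*
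$$\big(\Lambda''(\sigma),\partial_{y_1}\Lambda''(\sigma),\dots,\partial_{y_k}\Lambda''(\sigma)\big),\qquad\sigma\in\mathbb R,$$
*span the hyperplane $\{(t,\xi)\in\mathbb R\times\mathbb R^k:\sum_j\xi_j=0\}$.*

*Proof.* A covector $(\alpha,c)$ annihilates these vectors exactly when
$$\alpha\Lambda(\sigma)+\sigma\frac{\sum_jc_jw_je^{\sigma y_j}}{\sum_jw_je^{\sigma y_j}}=a+b\sigma$$
for some constants $a,b$. At $\sigma=0$ we get $a=\alpha\log\sum_jw_j$.

Let $y_*$ be the largest point. As $\sigma\to+\infty$, the left side is $(\alpha y_*+c_*)\sigma+\alpha\log w_*+o(1)$. Thus $a=\alpha\log w_*$. Since $w_*<\sum_jw_j$, we obtain $\alpha=a=0$. Linear independence of exponentials then gives $c_j=b$ for all $j$. Conversely, every covector with $\alpha=0$ and constant $c$ satisfies the identity. □

*Proof that (i) implies (ii).*

**Step 1: Reduction.** Keep one sample from each class of rearrangements. List its distinct tokens as $x_{ij}$, $1\le j\le m_i$, with multiplicities $w_{ij}$ summing to $m$. We call $(i,j)$ a *slot*. An element of $\operatorname{Sym}(X)$ is a free choice of $z_{ij}\in\mathbb R^d$ in each slot.

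Equivariant fields are tangent to $\operatorname{Sym}(X)$, so we restrict the system to this space. If it is all of $\mathbb R^n$, the drift need not be equivariant. We will prove that the restricted controller satisfies $R(X)=\operatorname{Sym}(X)$.

For small $s$, we have $\operatorname{Sym}(X(s))=\operatorname{Sym}(X)$, and (i) persists. The same equality then holds at $X(s)$, and Theorem 4.2 gives all the positive assertions.

Let $\mathcal J$ be the finite-dimensional space of pairs $(V(X),\nabla V(X))$ with $V\in\mathcal G$. Call a smooth field *available* if its pair belongs to $\mathcal J$. Values and brackets of available fields at $X$ lie in $R(X)$. If an available field vanishes at $X$, its Jacobian preserves $R(X)$.

Availability is preserved by linear combinations and by limits of the pairs, and hence by derivatives in a parameter. The pair of $G(\cdot,u)$ is real-analytic in $u$. Thus $G(\cdot,u)$ is available for every $u$, including parameters outside the ball $\mathcal U$.

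**Step 2: A supply of available fields.** Fix a unit vector $\omega$ such that distinct tokens of the dataset have distinct projections on $\omega$. Put
$$y_{ij}=\langle\omega,z_{ij}\rangle,\qquad \Lambda_i(\sigma)=\log\sum_jw_{ij}e^{\sigma y_{ij}}.$$
Write $\{F_{ij}\}$ for the field, or vector, whose component in slot $(i,j)$ is $F_{ij}\omega$.

For $A=t\omega\omega^\top$ and $b=\sigma\omega/t$, with $t>0$, formula (4) gives
$$G=\{t\,y_{ij}+t\,\Lambda_i'(\sigma+t^2y_{ij})+2\sigma/t\}.$$
Taking $A=0$ shows that $\{1\}$ is available. Hence $\{y_{ij}+\Lambda_i'(\sigma+\lambda y_{ij})\}$ is available for all $\lambda>0$. Differentiate once in $\sigma$, or $k\ge1$ times in $\lambda$, and let $\lambda\downarrow0$. We find that
$$\{\Lambda_i''(\sigma)\}\quad\text{and}\quad\{y_{ij}^k\Lambda_i^{(k+1)}(\sigma)\}$$
are available.

Let $k\ge2$, and apply a linear functional that annihilates $\mathcal J$ to the pair of $\{y_{ij}^k\Lambda_i''(\sigma)\}$. The resulting function of $\sigma$ has vanishing $(k-1)$-st derivative, so it is a polynomial. It also tends to zero as $\sigma\to+\infty$. Indeed, with $p_{ij}=w_{ij}e^{\sigma y_{ij}-\Lambda_i(\sigma)}$,
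$$\Lambda_i''(\sigma)=\sum_{j<l}p_{ij}p_{il}(y_{ij}-y_{il})^2.$$
At $X$, this expression and its $y$-gradient decay exponentially, since the $y_{ij}$ within a sample are distinct. The polynomial is therefore zero. We conclude that
$$\{P(y_{ij})\Lambda_i''(\sigma)\}\ \text{ is available for every polynomial }P\text{ and every }\sigma. \tag{10}$$

**Step 3: Separating samples that are not translates.** Fix a slot $(i,j)$ with $m_i\ge2$. Let $a$ be the value of $y_{ij}$ at $X$. Let $\mathcal S$ be the set of slots $(k,l)$ for which, at $X$,
$$y_{kl}=a\quad\text{and}\quad\Lambda_k''\equiv\Lambda_i''.$$

By Hermite interpolation, choose a polynomial $P_1$ that vanishes at all projected tokens, with derivative one at $a$ and zero at the others. The corresponding field (10) vanishes at $X$, so its Jacobian $L_\sigma$ preserves $R(X)$. On vectors $\{F_{kl}\}$, the operator $L_\sigma$ is diagonal. Its eigenvalue in slot $(k,l)$ is $\mathbf 1_{y_{kl}=a}\Lambda_k''(\sigma)$.

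Since $\Lambda_i''>0$, each slot outside $\mathcal S$ has, for some $\sigma$, an eigenvalue $c\ne\Lambda_i''(\sigma)$. The operator
$$\frac{L_\sigma-c\,\mathrm{Id}}{\Lambda_i''(\sigma)-c}$$
kills that slot and acts as the identity on $\mathcal S$. Multiplying these operators over all slots outside $\mathcal S$ gives
$$\{F_{kl}\}\in R(X)\ \Longrightarrow\ \{\mathbf 1_{(k,l)\in\mathcal S}F_{kl}\}\in R(X). \tag{11}$$

**Step 4: Separating translates.** Let $(k,l)\in\mathcal S$. The function $\Lambda_k-\Lambda_i$ is affine and vanishes at zero, so it equals $t_k\sigma$ for some $t_k$. By linear independence of exponentials, the weighted projected tokens of sample $k$ are those of sample $i$ translated by $t_k$. Slot $(k,l)$ corresponds to the token $a-t_k$ of sample $i$. By the choice of $\omega$ and of the representatives, $t_k=0$ only if $k=i$.

Lemma A.4 provides a finite combination $\psi_k=\sum_qc_q\Lambda_k''(\sigma_q)$, with the same $c_q$ and $\sigma_q$ for every sample, such that at $X$
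$$\psi_i=0,\qquad \partial\psi_i/\partial y_{il}=\delta_{lj}-1/m_i\quad(1\le l\le m_i).$$
The function $\Lambda''$ is unchanged when all tokens are translated. Hence, for $(k,l)\in\mathcal S$,
$$\psi_k=0,\qquad \partial\psi_k/\partial y_{kl}=\delta_{ki}-1/m_i.$$

Choose a polynomial $P_0$ equal to one at $a$ and zero at the other projected tokens, with derivative zero at all of them. By (10), the fields
$$V=\{P_0(y_{kl})\Lambda_k''(0)\},\qquad V'=\{P_0(y_{kl})\psi_k\}$$
are available. Put $v=\Lambda_i''(0)>0$.

If $(k,l)\in\mathcal S$, then $V'(X)$ vanishes on the whole of sample $k$. On that sample, $V(X)$ equals $v\omega$ in slot $(k,l)$ and zero elsewhere. Since both fields act sample by sample,
$$[V,V'](X)_{kl}=v(\delta_{ki}-1/m_i)\,\omega.$$
Apply (11) to $[V,V'](X)+V(X)/m_i$. It follows that $R(X)$ contains the vector with $\omega$ in slot $(i,j)$ and zero elsewhere.

**Step 5: Completing the span.** Only finitely many hyperplanes were excluded in choosing $\omega$, so the allowed vectors span $\mathbb R^d$. Thus $R(X)$ contains every vector supported on the non-constant samples.

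On a constant sample with token $z$, the controller equals $2(Az+b)$. Rank-one matrices span all matrices, and an affine map can take arbitrary values on affinely independent points. By (i), $E(X)$ therefore projects onto the space of the remaining slots. Hence $R(X)=\operatorname{Sym}(X)$.

*Proof that (ii) implies (i).* Suppose that the tokens $z_i$ of the constant samples satisfy a nontrivial relation $\sum_ic_iz_i=0$ with $\sum_ic_i=0$. Take $h=0$. Under any control, $\zeta=\sum_ic_iz_i(s)$ solves $\dot\zeta=2\varepsilon A(s)\zeta$ and so remains zero. The reachable set then lies in a proper subspace of $\operatorname{Sym}(X)$. □

### A.5. Proof of Proposition 5.2

Put $q=8k+1$ and $m=2^q$. Let $\mathcal F$ be the family of $q$-element sets $F\subset\{1,\dots,L\}$ whose subset sums are all distinct. At most $3^qL^{q-1}$ ordered $q$-tuples satisfy a nontrivial relation with coefficients in $\{-1,0,1\}$. Hence
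$$|\mathcal F|\ge(L^q-3^qL^{q-1})/q!\,.$$

For $F\in\mathcal F$, let $x_F$ have tokens $te_1$, where $t$ runs over the subset sums of $F$ and zero is listed first. The polynomial $\prod_{l\in F}(1+\zeta^l)$ determines $F$: read off its least positive exponent, divide by that factor, and repeat. Thus the samples $x_F$ have different token sets, and they form a dataset with $\operatorname{Sym}(X)=\mathbb R^n$.

Write $\mathcal Z_x(\xi)=\sum_je^{\langle\xi,x^j\rangle}$. A *term of weight $a+b$* is a function of the form
$$\sum_{j_1,\dots,j_a}c(x^1,x^{j_1},\dots,x^{j_a})\prod_{t=1}^b\mathcal Z_x\big(\xi_t(x^1,x^{j_1},\dots,x^{j_a})\big)^{-1},$$
with $c$ and $\xi_t$ smooth. Each coordinate of $g(x,u)^1$ is a sum of terms of weight at most two.

Differentiation along a controller field raises the weight by at most four. Indeed, the velocity of a token adds at most one sum and one denominator. Differentiating a denominator adds one more of each. Consequently, each first-token coordinate of a bracket of length at most $k$ is a finite sum of terms of weight at most $4k$.

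Evaluate such a term at $x_F$, and regard it as a function of $F$. Each sum over tokens becomes a sum over $t=0,\dots,qL$, weighted by the indicator that $te_1$ is a token of $x_F$. After this rewriting, the values of $c$ and of the $\xi_t$ do not depend on $F$. For fixed $\xi$, with $\zeta=e^{\langle\xi,e_1\rangle}$,
$$\mathcal Z_{x_F}(\xi)^{-1}=\frac{\prod_{l\le L,\ l\notin F}(1+\zeta^l)}{\prod_{l\le L}(1+\zeta^l)}.$$
As a function of $F$, this is a linear combination of the coefficients of the numerator polynomial. There are at most $L^2+1$ such coefficients.

All the functions under consideration are therefore polynomials of degree at most $4k$ in at most $L^2+qL+2$ fixed functions on $\mathcal F$. They span a space of dimension at most
$$(L^2+qL+3)^{4k}=O(L^{8k}).$$
For large $L$, this is smaller than $|\mathcal F|$. The span of the brackets thus fails to project onto the $|\mathcal F|$ first coordinates of the first tokens, and cannot be $\mathbb R^n$. □
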